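# On the Limits of Profile Maximum Likelihood for Mutual Information and Entropy Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Profile maximum likelihood (PML) fits a distribution to a sample whose labels have been erased. For the entropy of one variable with $k$ values, it saves a factor $\log k$ in samples over the empirical distribution. The same principle has been proposed for pairs of variables and for Markov chains, where it was not known whether this saving survives. We show that in general it does not, and we locate the point at which it is lost. For the mutual information of a $k\times d$ table with $d\le k$, the critical accuracy is of order $k^{-2/d}$. For smaller errors $\varepsilon$, PML needs $\Omega(kd/\varepsilon)$ samples, just like the empirical distribution. For larger errors, it saves a factor of order at least $\log(e+\varepsilon k^{2/d})$. Hence PML is suboptimal at some accuracies for every $d\ge3$, and already at constant accuracy once $d$ is of order $\log k$. For the entropy rate of a Markov chain with $k$ states, PML needs $\Omega(k^2)$ samples even for a memoryless source, whereas order $k^2/\log k$ suffices for reversible, rapidly mixing chains. The proofs express the maximal profile likelihood through entropies.

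## 1 Introduction

We consider $n$ independent observations of a pair $(X,Y)$ with unknown distribution $p$. The variable $X$ takes $k$ values and $Y$ takes $d$ values, where $2\le d\le k$. The mutual information $I(p)$ does not depend on the names of these values. It is therefore natural to keep the table of counts only up to a reordering of its rows and columns, to choose the distribution $q$ that makes this *profile* most probable, and to report $I(q)$. We study the risk

$$R(n,k,d)=\sup_p\,\mathbb E\,|I(q)-I(p)| .$$

There are two benchmarks. The empirical mutual information has a bias of order $kd/n$. A combination of three minimax entropy estimators [10, 19] has risk

$$O\Big(\frac{kd}{n\log k}+\frac{\log k}{\sqrt n}\Big)\qquad\text{for } n\ge kd/\log k. \tag{1}$$

Which benchmark describes PML depends on the critical sample size

$$n_*=d\,k^{1+2/d}.$$

Our main result is that, for large $k$ and all $n\ge d\sqrt k$,

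$$c\,\frac{kd}{n}\min\Big\{1,\Big(\frac n{n_*}\Big)^{\frac d{d+2}}\Big\}\ \le\ R(n,k,d)\ \le\ C\Big(\frac{kd}{n\log(e+n_*/n)}+\frac{\log d}{\sqrt n}\Big). \tag{2}$$

The constants are absolute, so $d$ may grow with $k$. Apart from the variance term, PML thus improves on the order $kd/n$ exactly when $n=o(n_*)$.

**Own contributions.** From (2) we obtain three conclusions.

- (A) For every $d\ge3$, there is a range of accuracies in which PML loses the whole factor $\log k$ of (1).
- (B) PML reaches every fixed accuracy with $o(kd)$ samples if and only if $d=o(\log k)$. In particular, it fails to do so for square tables.
- (C) For fixed $d$ and $\eta>0$, PML attains (1) whenever $n\le n_*k^{-\eta}$.

We also show that PML for Markov chains is not sample-optimal for the entropy rate.

**Relation to other contributions.** PML was introduced by Orlitsky et al. [15]. Acharya et al. [3] proved that it is sample-optimal for entropy and several other properties of one variable, unless the target error is very small. Their *competitive* argument multiplies the error probability of any profile-based estimator by the number of profiles. It was extended in [9] and sharpened in [8]. Han [6] showed that at high accuracy PML cannot be optimal for all Lipschitz properties at once, and asked for tight analyses of specific properties.

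For several distributions on a common alphabet, positive results were obtained in [1, 5, 16]. With a fixed number $d$ of columns there are $\exp(\Theta(n^{d/(d+1)}))$ profiles, so counting them reaches errors down to about $n^{-1/(2d+2)}$. Conclusion (C) reaches about $n^{-2/(d+2)}$, and this exponent cannot be improved.

Closest to our question are two extensions of the principle. Pavlichin, Jiao and Weissman [16] defined PML for general group actions and considered mutual information. They found that the competitive argument fails when rows and columns are relabeled, which does not decide whether the estimator itself fails. Vatedka and Vontobel [18] defined PML for Markov chains and transferred the competitive guarantee to it. The optimal sample size for the entropy rate was found later with a different estimator [7]. To our knowledge, neither extension was previously known to be suboptimal.

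Our proofs use the fact that, in an exponential family model, the evidence lower bound (ELBO) reduces to entropies at a stationary point. Lücke and Warnken [12] proved this for a broad class of latent variable models. Here the latent variable is the unknown labeling, and the stationarity equation is the EM fixed point equation for PML [14]. We derive the required identity directly, so that maxima on the boundary are covered. Other borrowed tools are credited where they are used.

Sec. 2 defines the estimators and Sec. 3 gives the entropy identity. Tables are treated in Sec. 4 and Markov chains in Sec. 5.

## 2 The Class of Considered Estimators

Logarithms are natural and $0\log0=0$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Definition 1** (Profile Maximum Likelihood). Let $\mathcal X$ be a set of $K$ cells and $G$ a group of permutations of $\mathcal X$. Let $N$ be the vector of cell counts of $n$ independent draws from $p$, and put $\hat p=N/n$ and $\mu=np$. The *profile* is the orbit $\mathcal O=\{gN:g\in G\}$. A *PML distribution* is a distribution $q$ on $\mathcal X$ that maximizes

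$$\sum_{M\in\mathcal O}\ \prod_{x\in\mathcal X}q_x^{M_x}.$$

We write $\lambda=nq$. All results hold for every choice among the maximizers.

**Definition 2** (Entropies and Deviances). A partition $\mathcal P$ of $\mathcal X$ is *invariant* if $G$ maps blocks to blocks. For a vector $u$ and a block $B$, let $u_B=\sum_{x\in B}u_x$. We define

$$H_{\mathcal P}(p)=-\sum_{B\in\mathcal P}p_B\log p_B,\qquad D_{\mathcal P}(u,v)=\sum_{B\in\mathcal P}\ell(u_B,v_B),$$

where $\ell(x,y)=x\log(x/y)-x+y$. The subscript is omitted for the partition into single cells.

**Definition 3** (Posterior and ELBO). For $\nu\in[0,\infty)^{\mathcal X}$, let $Z(\nu)=\sum_{M\in\mathcal O}e^{-D(M,\nu)}$. The *posterior* is the distribution $\rho(M)=e^{-D(M,\lambda)}/Z(\lambda)$ on $\mathcal O$. We write $\langle\cdot\rangle$ for averages over $M\sim\rho$ and $\mathbb E$ for all other expectations. The ELBO with variational distribution $\rho$ is

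$$\mathcal F(\nu)=H(\rho)-\langle D(M,\nu)\rangle .$$

**Example 1** (One Variable). If $G$ contains all permutations, $q$ is the classical PML distribution. If $G$ is trivial, then $q=\hat p$.

**Example 2** (Contingency Tables). Let $\mathcal X=[k]\times[d]$, so that $K=kd$, and let $G=S_k\times S_d$ permute rows and columns. The partitions into rows and into columns are invariant, and $I=H_{\rm row}+H_{\rm col}-H$.

We will use the following standard facts. For a distribution $\pi$ and a function $f$ on a finite set, Gibbs' inequality states that

$$H(\pi)+\sum_z\pi(z)f(z)\le\log\sum_z e^{f(z)}, \tag{3}$$

with equality if $\pi\propto e^f$. The log-sum inequality gives $0\le D_{\mathcal P}\le D$. For $y>0$,

$$(\sqrt x-\sqrt y)^2\le\ell(x,y)\le\frac{(x-y)^2}{y},\qquad\Big|\ell(x,y)-\frac{(x-y)^2}{2y}\Big|\le\frac{|x-y|^3}{2y^2}. \tag{4}$$

If $V$ is Poisson or binomial with mean $y$, then

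$$\mathbb E\,\ell(V,y)\le1,\qquad\Pr(\ell(V,y)\ge s)\le2e^{-s},\qquad\mathbb E(V-y)^4\le y+3y^2, \tag{5}$$

where the second inequality is Chernoff's bound.

Let $P_\nu$ be the law of independent Poisson variables with means $\nu_x$. For $M\in\mathcal O$ we have $P_\nu(M)=P_N(N)\,e^{-D(M,\nu)}$. The law of $N$ is $P_\mu$ conditioned on the total being $n$. By Stirling's formula,

$$\Pr(N=m)\le e\sqrt n\,P_\mu(m)\quad\text{for all } m. \tag{6}$$

## 3 Entropies at Maxima of the Profile Likelihood

We first determine how much entropy PML adds to the empirical distribution.

**Lemma 1** (Entropy Identity). *For every group, every sample and every invariant partition $\mathcal P$:*

- (A) *$\lambda$ maximizes $Z$, $\ \langle M\rangle=\lambda$, and $\mathcal F(\nu)=\log Z(\lambda)-D(\lambda,\nu)$ for all $\nu$.*
- (B) *$n\big(H_{\mathcal P}(q)-H_{\mathcal P}(\hat p)\big)=\langle D_{\mathcal P}(M,\lambda)\rangle$.*
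- (C) *$\langle D(M,\lambda)\rangle\le\min\{H(\rho),K\}$.*

*Proof.* (A) For a distribution $q'$ and $s\ge0$, the value $Z(sq')$ is proportional to $e^{-s}s^n\sum_{M}\prod_x (q'_x)^{M_x}$. This is maximal at $s=n$ and $q'=q$. Now let $\bar\lambda=\langle M\rangle$. Expanding $\ell$ gives

$$\langle D_{\mathcal P}(M,\nu)\rangle=\langle D_{\mathcal P}(M,\bar\lambda)\rangle+D_{\mathcal P}(\bar\lambda,\nu). \tag{7}$$

By (3) and (7),

$$\log Z(\lambda)=\mathcal F(\lambda)=\mathcal F(\bar\lambda)-D(\bar\lambda,\lambda)\le\log Z(\bar\lambda)-D(\bar\lambda,\lambda).$$

Maximality forces $\bar\lambda=\lambda$. The formula for $\mathcal F(\nu)$ then follows from (7).

(B) By part A, $\langle D_{\mathcal P}(M,\lambda)\rangle=\langle\sum_BM_B\log M_B\rangle-\sum_B\lambda_B\log\lambda_B$. The first sum equals $\sum_BN_B\log N_B$ on the whole orbit.

(C) We have $H(\rho)-\langle D(M,\lambda)\rangle=\log Z(\lambda)\ge\log Z(N)\ge0$, which is the first bound. Multiplying one coordinate $\lambda_x$ by $z>0$ multiplies $Z$ by $\langle z^{M_x}\rangle e^{-\lambda_x(z-1)}$. This factor is maximal at $z=1$. Its second derivative there is $\langle(M_x-\lambda_x)^2\rangle-\lambda_x$, which is therefore at most zero. By (4), $\langle\ell(M_x,\lambda_x)\rangle\le1$. Cells with $\lambda_x=0$ contribute nothing. ∎

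The maximal log-likelihood is thus the entropy sum $\log Z(\lambda)=H(\rho)+nH(\hat p)-nH(q)$. It is non-negative, so any correction of the empirical entropy has to be paid for by uncertainty about the labels.

**Corollary 1** (Size of the Correction). *For every sample, $0\le H_{\mathcal P}(q)-H_{\mathcal P}(\hat p)\le(\log|G|)/n$. For contingency tables,*

$$|I(q)-I(\hat p)|\le\frac{\log(k!\,d!)}{n}.$$

*Proof.* Use Lemma 1 together with $H(\rho)\le\log|G|$ and $|D_{\rm row}+D_{\rm col}-D|\le D$. ∎

For one variable, $\log|G|$ is about $K\log K$, which exceeds the number of cells. For a square table it is only about $2k\log k$, while the bias to be removed is of order $k^2/n$.

To compare with the true distribution, we use $L_{\mathcal P}=-\sum_B\hat p_B\log p_B$. It satisfies

$$\mathbb E L_{\mathcal P}=H_{\mathcal P}(p),\qquad n\big(L_{\mathcal P}-H_{\mathcal P}(\hat p)\big)=D_{\mathcal P}(N,\mu). \tag{8}$$

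## 4 The Critical Sample Size for Contingency Tables

We now consider Example 2 and abbreviate

$$r_*=(n/d)^{d/(d+2)}=k\,(n/n_*)^{d/(d+2)} .$$

Roughly, $r_*$ is the largest number of rows that can all be told apart by their counts. Such rows leave little uncertainty about their labels, so by Lemma 1 their bias is not corrected. If $k$ is much larger than $r_*$, most rows must resemble others, and we will show that PML then corrects most of the bias.

The upper bound needs three preparations. The first two are proved in Appendices A and B.

**Lemma 2** (Counting Tables). *Let $S>0$ and suppose that $m=(S/d)^{d/(d+2)}\le k$. Up to row permutations, there are at most $\exp(6d\sqrt{km})$ tables of size $k\times d$ with non-negative integer entries whose squares sum to at most $S$.*

**Lemma 3** (Approximating the Bias). *Let $V_y$ be Poisson with mean $y$, and let $b(y)=\mathbb E\,\ell(V_y,y)$. For every $0<\delta\le1/4$ there is a function $f$ on the non-negative integers with*

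$$\|f\|_\infty\le C\delta^{-1/2},\qquad\sup_{y\ge0}\,|b(y)-\mathbb Ef(V_y)|\le\frac{C}{\log(1/\delta)}.$$

The third preparation says that, for additive statistics, a table drawn from the posterior behaves like a fresh Poisson table. We round on the square-root scale (compare [2, 8]) and then use a complexity argument in the style of [4]. Put

$$\delta=(r_*/k)^{1/6},\qquad\nu_x=\delta^2\big(\lfloor\sqrt{\lambda_x}/\delta\rfloor+1\big)^2 .$$

Since $0\le\sqrt{\nu_x}-\sqrt{\lambda_x}\le\delta$, (4) gives

$$D(\lambda,\nu)\le4K\delta^2. \tag{9}$$

For an invariant partition $\mathcal P$ and a function $t(x,y)$, define

$$T_t(M,\xi)=\sum_{B\in\mathcal P}\big[t(M_B,\xi_B)-\bar t(\xi_B)\big],\qquad\text{where }\ \bar t(y)=\mathbb E\,t(V_y,y).$$

**Lemma 4** (Typicality of the Posterior). *Let $n\ge d$ and $\delta\le1/4$. If $t=\ell$, or if $|t|\le1$, then*

$$\mathbb E\,|\langle T_t(M,\nu)\rangle|\le CK\delta\qquad\text{and}\qquad\mathbb E\,|T_t(N,\mu)|\le CK\delta .$$

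*Proof.* Under $P_\xi$, the statistic $T_t(\cdot,\xi)$ is a sum of at most $K$ independent centered variables. By (5), each such variable $W$ satisfies $\mathbb Ee^{|W|/2}\le C$. Hence, for every $\xi$,

$$\sum_MP_\xi(M)\,e^{\pm\delta T_t(M,\xi)}\le e^{CK\delta^2}, \tag{10}$$

where the sum runs over all tables. We also have $K\delta^2\ge dr_*\ge\sqrt n$, so the factor in (6) is at most $e^{CK\delta^2}$. The second claim now follows from (6), (10) and Jensen's inequality.

For the first claim, let $\mathcal N$ contain one representative of each $G$-orbit of possible values of $\nu$. The squares of the integers $\lfloor\sqrt{\lambda_x}/\delta\rfloor$ sum to at most $S=n/\delta^2$. Lemma 2 applies with $m\le r_*/\delta^2=k\delta^4$ and gives $\log|\mathcal N|\le6K\delta^2$. Define

$$U=\frac1{P_\mu(\mathcal O)}\sum_{\xi\in\mathcal N}\ \sum_{\pm}\ \sum_{M\in\mathcal O}P_\xi(M)\,e^{\pm\delta T_t(M,\xi)} .$$

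Summing over the possible profiles and using (6) and (10), we get

$$\mathbb EU\le2e\sqrt n\,|\mathcal N|\,e^{CK\delta^2}\le e^{CK\delta^2}.$$

The innermost sum in $U$ depends on $\xi$ only through its orbit. We keep the term that corresponds to $\nu$ and apply (3). For both signs,

$$\log U\ \ge\ \mathcal F(\nu)\pm\delta\langle T_t(M,\nu)\rangle-\log Z(\mu)\ \ge\ \pm\delta\langle T_t(M,\nu)\rangle-4K\delta^2 .$$

The last step uses Lemma 1(A) and (9). The claim follows from $\mathbb E\log U\le\log\mathbb EU$. ∎

**Theorem 1** (Critical Sample Size). *There are absolute constants $c,C,k_0>0$ such that the following holds for $2\le d\le k$. The lower bound in (2) holds if $k\ge k_0$ and $n\ge d\sqrt k$. The upper bound in (2) holds if $n\ge d$.*

*Proof.* The first three parts prove the lower bound. We fix $\beta=1/200$, then a large constant $A$, and then $k_0$ large in terms of $A$. Square roots of vectors are taken entrywise.

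<u>A table with separated rows</u>

Let $r=\lfloor\min\{k,r_*\}/A\rfloor$ and $\Lambda=n/(rd)$. The assumption on $n$ gives $r_*\ge k^{1/4}$. Since $n/d=r_*^{1+2/d}$,

$$\Lambda\ge A\,r_*^{2/d}\ge A\,r^{2/d},\qquad\Lambda d\ge2A\log r_*\ge\tfrac A2\log k. \tag{11}$$

A ball of radius $s$ in $\mathbb R^d$ has volume at most $(2\pi es^2/d)^{d/2}$. A maximal packing of the cube $[1,2]^d$ therefore provides $r$ points whose squared distances are at least $d\,r^{-2/d}/(2\pi e)$. We multiply them by a common factor to obtain $v_1,\dots,v_r$ with $\sum_j\|v_j\|^2=n$. The square of this factor is at least $\Lambda/4$.

Define $\mu=np$ by taking the squared entries of $v_j$ as row $j$ for $j\le r$. All other rows are zero. Every positive entry of $\mu$ is then at least $\Lambda/4$. With $v_0=0$, (11) gives

$$\|v_j\|^2\ge\Lambda d/4\quad(1\le j\le r),\qquad\|v_j-v_{j'}\|^2\ge Ad/70\quad(0\le j<j'\le r). \tag{12}$$

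<u>The posterior has little entropy</u>

For $a\in\mathbb R^d$, let $\Gamma(a)=\sum_{j=0}^re^{-\beta\|v_j-a\|^2}$, and put $s^2=Ad/70$. By (12), at most one $v_j$ is closer to $a$ than $s/2$. By comparing volumes, at most $(m+2)^d$ of them are closer than $(m+1)s/2$. For large $A$ we therefore have, for all $a$,

$$\Gamma(a)\le1+\sum_{m\ge1}\big[(m+2)e^{-\beta Am^2/280}\big]^d\le1+\beta. \tag{13}$$

If $\|a\|^2\le\Lambda d/16$, then (11) and (12) give the stronger bound

$$\Gamma(a)\le1+k\,e^{-\beta\Lambda d/16}\le1+1/k. \tag{14}$$

Write $M_i$, $N_i$ and $\lambda_i$ for rows. For each $M\in\mathcal O$, fix a row permutation $\sigma$ and a column permutation $\tau$ with $M_i=\tau N_{\sigma(i)}$ for all $i$. Let $J_i=\sigma(i)$ if $\sigma(i)\le r$, and let $J_i=0$ otherwise. The rows of $N$ beyond $r$ vanish, so $(\tau,J_1,\dots,J_k)$ determines $M$. Applying (3) to each $J_i$ conditionally on $\tau$, we obtain

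$$H(\rho)\le\log d!+\sum_{i=1}^kH(J_i\mid\tau)\le\log d!+\sum_{i=1}^k\Big\langle\beta\,\|\tau v_{J_i}-\sqrt{\lambda_i}\|^2+\log\Gamma(\tau^{-1}\sqrt{\lambda_i})\Big\rangle .$$

The entries of $\lambda$ sum to $n=\Lambda rd$. Hence at most $16r$ rows have $\|\sqrt{\lambda_i}\|^2>\Lambda d/16$. By (13) and (14), the terms $\log\Gamma$ sum to at most $16\beta r+1$. For the distances, we insert $\sqrt{M_i}$ and use (4):

$$\sum_i\|\tau v_{J_i}-\sqrt{\lambda_i}\|^2\le2D(N,\mu)+2D(M,\lambda).$$

Let $\Delta=\langle D(M,\lambda)\rangle$. Lemma 1(C) now yields

$$\Delta\le H(\rho)\le\log d!+1+16\beta r+2\beta D(N,\mu)+2\beta\Delta .$$

By (5), $\mathbb ED(N,\mu)\le rd$. Since $r\ge k^{1/4}/A-1$ and $d\le k$, we have $\log d!+1\le0.04\,rd$ for large $k_0$. Solving for $\Delta$ and using $d\ge2$ gives

$$\mathbb E\Delta\le\tfrac{100}{99}(0.04+0.04+0.01)\,rd\le0.1\,rd. \tag{15}$$

<u>The bias remains</u>

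We compute the bias of the empirical estimate as in [13]. For a cell, row or column $B$ with $\mu_B>0$, we have $\mu_B\ge A/4$. Then (4) and (5) give

$$\big|\mathbb E\,\ell(N_B,\mu_B)-\tfrac12(1-p_B)\big|\le C/\sqrt A .$$

By (8), for large $A$ and $k_0$,

$$n\big(\mathbb EI(\hat p)-I(p)\big)=\mathbb E\,[D-D_{\rm row}-D_{\rm col}](N,\mu)\ge\frac{(r-1)(d-1)}2-\frac{Crd}{\sqrt A}\ge0.15\,rd .$$

Lemma 1(B) gives $n(I(q)-I(\hat p))\ge-\Delta$. Together with (15),

$$\mathbb EI(q)-I(p)\ge0.05\,\frac{rd}n\ge c\,\frac{d\min\{k,r_*\}}n .$$

This is the lower bound in (2).

<u>The bias is corrected for small sample sizes</u>

Now let $p$ be arbitrary and let $\mathcal P$ be an invariant partition. By Lemma 1(B) and (8),

$$n\big(H_{\mathcal P}(q)-L_{\mathcal P}\big)=\langle D_{\mathcal P}(M,\lambda)\rangle-D_{\mathcal P}(N,\mu). \tag{16}$$

We claim that

$$\mathbb E\,|H_{\mathcal P}(q)-L_{\mathcal P}|\le\frac{CK}{n\log(e+n_*/n)}. \tag{17}$$

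If $\delta>1/4$, then $n_*/n\le4^{12}$. Both terms on the right of (16) are non-negative and have expectation at most $K$, by Lemma 1(C) and (5). This proves (17) in that case.

If $\delta\le1/4$, we use (7) to rewrite the right-hand side of (16) as

$$\sum_B\big[b(\nu_B)-b(\mu_B)\big]+\langle T_\ell(M,\nu)\rangle-T_\ell(N,\mu)-D_{\mathcal P}(\lambda,\nu).$$

By Lemma 4 and (9), the last three terms have expected absolute value at most $CK\delta$. In the first term, we replace $b$ by $\bar f(y)=\mathbb Ef(V_y)$, with $f$ from Lemma 3. This changes it by at most $CK/\log(1/\delta)$. The sum $\sum_Bf(M_B)$ is constant on $\mathcal O$, so

$$\sum_B\big[\bar f(\nu_B)-\bar f(\mu_B)\big]=T_f(N,\mu)-\langle T_f(M,\nu)\rangle .$$

Lemma 4, applied to $t(x,y)=f(x)/\|f\|_\infty$, bounds the expected absolute value of this difference by $CK\sqrt\delta$. The total is at most $CK/\log(1/\delta)$. Since $\log(1/\delta)\ge\max\{\log4,\frac1{12}\log(n_*/n)\}$, we obtain (17).

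<u>Conclusion</u>

We apply (17) to rows, columns and cells. It remains to compare $L_{\rm row}+L_{\rm col}-L$ with its mean $I(p)$. This quantity is an average of $n$ independent copies of $\log p(Y|X)-\log p(Y)$. Each of $-\log p(Y|X)$ and $-\log p(Y)$ is non-negative and exceeds $\log d+s$ with probability at most $e^{-s}$. The average therefore has variance at most $C(\log d)^2/n$. This proves the upper bound in (2). ∎

The proof also covers the case in which only the rows are relabeled, with $\tau$ equal to the identity.

We next express the result in terms of accuracy. Let $n_{\rm PML}(\varepsilon)$ be the smallest sample size from which on $R(n,k,d)\le\varepsilon$.

**Corollary 2** (Critical Accuracy). *Let $k\ge k_0$, $2\le d\le k$ and $0<\varepsilon\le1$. Then*

$$n_{\rm PML}(\varepsilon)\le C\Big(\frac{kd}{\varepsilon\log(e+\varepsilon k^{2/d})}+\frac{\log^2d}{\varepsilon^2}\Big).$$

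*If $\varepsilon<c\,k^{-2/d}$, then $n_{\rm PML}(\varepsilon)\ge c\,kd/\varepsilon$.*

*Proof.* The upper bound in (2) decreases in $n$. For $C_1\ge1$, insert $n=C_1kd/(\varepsilon\log(e+\varepsilon k^{2/d}))$. Its first term is then at most $C\varepsilon(1+\log C_1)/C_1$, which is below $\varepsilon/2$ for large $C_1$. This gives the first claim. The lower bound in (2) is at least $c\min\{k^{-2/d},kd/n\}$. If $\varepsilon<c\,k^{-2/d}$, it exceeds $\varepsilon$ for all $n$ with $d\sqrt k\le n<c\,kd/\varepsilon$. ∎

By (1), $O(kd/(\varepsilon\log k))$ samples suffice whenever $\varepsilon\ge(\log k)^3/(kd)$. PML therefore loses a factor of order $\log k$ throughout the range

$$\frac{(\log k)^3}{kd}\le\varepsilon<c\,k^{-2/d}.$$

For large $k$, this range is non-empty for every $d\ge3$, which is conclusion (A). Conclusion (B) follows because $k^{2/d}\to\infty$ exactly when $d=o(\log k)$. Conclusion (C) is immediate from (2).

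## 5 Entropy Rates of Markov Chains

The transition counts of a Markov chain form a square table in which rows and columns share one labeling.

**Definition 4** (PML for Markov Chains). Let $X_0,\dots,X_n$ be a trajectory in $[k]$, and let $N_{ij}$ count its transitions from $i$ to $j$. Let $\mathcal O$ be the orbit of $N$ under simultaneous permutations of rows and columns. A *PML transition matrix* is a stochastic matrix $Q$ that maximizes

$$\mathcal L(Q)=\sum_{M\in\mathcal O}\prod_{i,j}Q_{ij}^{M_{ij}} .$$

For a uniform initial state, $\mathcal L(Q)$ is proportional to the probability of the trajectory up to relabeling. The estimated entropy rate is $h(Q)=\sum_i\pi_iH(Q_i)$, where $Q_i$ is row $i$ and $\pi$ is any stationary distribution of $Q$.

As before, let $\rho(M)\propto\prod_{i,j}Q_{ij}^{M_{ij}}$ be the posterior on $\mathcal O$. We put $\lambda=\langle M\rangle$ and $w_i=\lambda_{i+}/n$, where $+$ denotes summation over an index. The empirical entropy rate is $\hat h=-\frac1n\sum_{i,j}N_{ij}\log(N_{ij}/N_{i+})$.

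**Theorem 2** (Suboptimality for Entropy Rates).

- (A) *For every trajectory, $\ \hat h\le\sum_iw_iH(Q_i)\le\hat h+(\log k!)/n$.*
- (B) *Let $k\ge C$ and $n\ge Ck\log k$. If $X_0,\dots,X_n$ are independent and uniform, so that the true entropy rate is $\log k$, then*

$$\log k-\mathbb E\,h(Q)\ \ge\ c\,\min\{1,\,k^2/n\}.$$

Appendix C contains the proof. For comparison, Han et al. [7] estimate the entropy rate consistently from $n\gg k^2/\log k$ samples, for all stationary reversible chains with relaxation time $O(k/\log^3k)$. The source in part B belongs to this class, and the error of PML on it stays bounded away from zero up to $n$ of order $k^2$.

## 6 Discussion

Maximizing the likelihood of unlabeled data does not by itself give an optimal estimator. The entropy that PML adds to the empirical distribution, multiplied by $n$, is at most the entropy of the posterior over labelings. For square tables and Markov chains there are too few labelings to remove the bias. For narrow tables there are enough, but beyond $n_*$ samples the counts can reveal which labeling is correct. This supports the alternative in [16] of estimating the three entropies in the mutual information separately.

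Theorem 1 determines when PML improves on the order of the empirical bias, but not the exact size of the improvement in every regime. At constant accuracy and with $1\ll d\ll\log k$, we prove a saving of order at least $(\log k)/d$. Whether the full factor $\log k$ is attained there remains open. The window $n=n_*k^{-o(1)}$ just below the critical size is also not resolved up to constants. For Markov chains, we have not treated likelihoods in which the initial distribution is tied to the transition matrix.

## Appendix

### A Proof of Lemma 2

Let $t=4(S/d)^{-2/(d+2)}$, so that $tS=4dm$ and $(4/t)^{d/2}=m$.

If $t>1$, then $S<4dm$. The entries of each table sum to at most $S$, so the number of tables is at most

$$\binom{K+\lfloor S\rfloor}{K}=\sum_j\binom Kj\binom{\lfloor S\rfloor}j\le\sum_j\frac{(KS)^j}{(j!)^2}\le e^{2\sqrt{KS}}\le e^{4d\sqrt{km}} .$$

Now let $t\le1$. Up to row permutations, a table is determined by the multiset of its non-zero rows $v$. We weight each multiset by $\exp(t(S-\sum_v\|v\|^2))\ge1$ and sum over all multisets. The logarithm of the number of tables is then at most

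$$tS-\sum_{v\ne0}\log\big(1-e^{-t\|v\|^2}\big)=4dm+\sum_{j\ge1}\frac{\theta(jt)^d-1}j,$$

where $\theta(u)=\sum_{i\ge0}e^{-ui^2}$. For $u\le1$ we have $\theta(u)\le1+\frac12\sqrt{\pi/u}\le2/\sqrt u$. The terms with $j\le1/t$ therefore sum to at most $m\sum_jj^{-2}\le2m$.

For $j>1/t$, the bound $\|v\|^2\ge1$ gives $\theta(jt)^d-1\le e^{1-jt}\theta(1)^d\le e^{1-jt}m$. These terms sum to at most $mt/(1-e^{-t})\le2m$. The total is at most $4dm+4m\le6d\sqrt{km}$. ∎

### B Proof of Lemma 3

We combine Jackson's smoothing construction with Gaussian deconvolution (compare [11]). Let $\psi(a)=b(a^2)$. This function is even and, by (5), takes values in $[0,1]$.

<u>Third differences</u>

With $u(x)=x\log x$, we have $b(y)=\mathbb Eu(V_y)-u(y)$. The function $y\mapsto\mathbb Eu(V_y)$ is entire. Its $j$-th derivative is the expectation of the $j$-th forward difference of $u$ at $V_y$.

At an integer $x\ge0$, the second and third differences of $u$ are bounded in absolute value by $C/(x+1)$ and $C/((x+1)(x+2))$. The Poisson expectations of these bounds are at most $C/y$ and $C/y^2$. Hence $|b''(y)|\le C/y$ and $|b'''(y)|\le C/y^2$, and for $a\ne0$,

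$$|\psi'''(a)|=|12a\,b''(a^2)+8a^3\,b'''(a^2)|\le C/|a|. \tag{18}$$

Moreover, $\psi$ is continuously differentiable with $\psi'(0)=0$. We claim that

$$\Delta_s^3\psi(a):=\psi(a+3s)-3\psi(a+2s)+3\psi(a+s)-\psi(a)$$

satisfies $|\Delta_s^3\psi(a)|\le Cs^2$ for all real $a$ and $s$. If $|a|>4|s|$, this follows directly from (18). Otherwise, let $z=7|s|$. By (18), $|\psi''(x)-\psi''(z)|\le C\log(z/x)$ for $0<x\le z$. Integrating twice and using evenness, we find that $\psi(x)$ is within $Cz^2$ of $\psi(0)+\psi''(z)x^2/2$ on $[-z,z]$. Third differences of quadratics vanish, so the claim follows.

<u>Smoothing and deconvolution</u>

Let $\Omega=\sqrt{\log(1/\delta)}\ge1$. Fix a real even Schwartz function $\varphi$ with integral one whose Fourier transform $\hat\varphi$ is supported in $[-1,1]$. Put

$$\psi_\Omega(a)=\psi(a)+\int\Delta^3_{s/\Omega}\psi(a)\,\varphi(s)\,ds .$$

Then $\|\psi_\Omega-\psi\|_\infty\le C/\Omega^2$. Furthermore, $\psi_\Omega=\psi*\Phi$, where

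$$\hat\Phi(\omega)=3\hat\varphi(\omega/\Omega)-3\hat\varphi(2\omega/\Omega)+\hat\varphi(3\omega/\Omega)$$

is supported in $[-\Omega,\Omega]$. Define $\Psi$ by $\hat\Psi(\omega)=\hat\Phi(\omega)e^{\omega^2/4}$. By Cauchy–Schwarz and Plancherel,

$$\|\Psi\|_1\le C\big(\|\hat\Psi\|_2+\|\hat\Psi'\|_2\big)\le C\,\Omega^{3/2}e^{\Omega^2/4}\le C\delta^{-1/2}.$$

The function $\gamma=\psi*\Psi$ is therefore even and bounded by $C\delta^{-1/2}$. For a standard normal variable $W$, it satisfies $\mathbb E\,\gamma(a+W/\sqrt2)=\psi_\Omega(a)$.

<u>Conclusion</u>

The non-central chi-square variable $2(a+W/\sqrt2)^2$ is a mixture of central variables $\chi^2_{2x+1}$, in which $x$ is Poisson with mean $a^2$. Hence

$$f(x)=\mathbb E\,\gamma\Big(\sqrt{\chi^2_{2x+1}/2}\Big)$$

satisfies $\|f\|_\infty\le C\delta^{-1/2}$ and $\mathbb Ef(V_{a^2})=\psi_\Omega(a)$. ∎

### C Proof of Theorem 2

<u>The entropy identity</u>

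By (3), every stochastic matrix $Q'$ satisfies

$$\log\mathcal L(Q')\ge H(\rho)+\sum_{i,j}\lambda_{ij}\log Q'_{ij},$$

with equality at $Q'=Q$. Hence $Q$ maximizes the right-hand side. This means that $Q_{ij}=\lambda_{ij}/\lambda_{i+}$ whenever $\lambda_{i+}>0$, and consequently

$$\log\mathcal L(Q)=H(\rho)-n\sum_iw_iH(Q_i).$$

The empirical transition matrix shows that $\log\mathcal L(Q)\ge-n\hat h$. Since $H(\rho)\le\log k!$, we obtain the upper bound in part A. The lower bound follows by averaging $\sum_{i,j}M_{ij}\log Q_{ij}\le-n\hat h$ over $\rho$.

<u>The stationary distribution of the estimate</u>

For part B, let $m=n/k$ and let $\mathbf 1$ be the vector of ones. Let $\mathcal E$ be the event that

$$\big\|N-\tfrac mk\mathbf 1\mathbf 1^{\rm T}\big\|_{\rm op}\le m/4\qquad\text{and}\qquad\max_i|N_{i+}-m|\le m/4. \tag{19}$$

We use the matrix Bernstein inequality [17, Theorem 1.6]. It states that if $Z_t$ are independent centered $k\times k$ matrices with $\|Z_t\|_{\rm op}\le2$, and if $\sum_t\mathbb EZ_tZ_t^{\rm T}$ and $\sum_t\mathbb EZ_t^{\rm T}Z_t$ have norm at most $m$, then

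$$\Pr\Big(\big\|\textstyle\sum_tZ_t\big\|_{\rm op}\ge s\Big)\le2k\exp\Big(-\dfrac{s^2/2}{m+2s/3}\Big).$$

We apply it with $s=m/8$ to $Z_t=e_{X_{t-1}}e_{X_t}^{\rm T}-\mathbf 1\mathbf 1^{\rm T}/k^2$, separately for odd and even $t$. The row sums are binomial, so Chernoff's bound applies to them. Since $m\ge C\log k$, we obtain $\Pr(\mathcal E^c)\le k^{-4}$.

The conditions (19) are convex and invariant under relabeling. On $\mathcal E$, they therefore also hold for $\lambda=\langle M\rangle$. In particular, all $\lambda_{i+}$ are positive. The matrix $S=\operatorname{diag}(\lambda_{i+})-\lambda^{\rm T}$ is then within $m/2$ of $m(\mathrm{Id}-\mathbf 1\mathbf 1^{\rm T}/k)$ in operator norm. The row and column sums of $N$ differ by $e_{X_0}-e_{X_n}$, so convexity also gives $\|S\mathbf 1\|\le\sqrt2$.

Write $\pi_i=\lambda_{i+}z_i$. Stationarity of $\pi$ means that $Sz=0$. Decompose $z=\alpha\mathbf 1+z_\perp$ with $z_\perp$ orthogonal to $\mathbf 1$ and $\alpha>0$. Then

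$$\tfrac m2\|z_\perp\|\le\|Sz_\perp\|=\alpha\|S\mathbf 1\|\le\sqrt2\,\alpha .$$

For $m\ge9$, every $z_i$ therefore lies in $[2\alpha/3,4\alpha/3]$. Since $\sum_i\lambda_{i+}z_i=1$, it follows that $z_i\ge1/(2n)$. Thus $\pi_i\ge w_i/2$ for all $i$ on $\mathcal E$.

<u>The empirical bias</u>

Let $y=n/k^2$ and let $\mu$ be the table with all entries equal to $y$. Then

$$n(\log k-\hat h)=D(N,\mu)-D_{\rm row}(N,\mu),$$

and $\mathbb ED_{\rm row}(N,\mu)\le k$ by (5). Splitting into odd and even times writes each $N_{ij}$ as a sum of two binomial variables. By (5), the log-sum inequality and Minkowski's inequality, $(\mathbb ED(N,\mu)^2)^{1/2}\le4k^2$.

For $i\ne j$, let $W=N_{ij}-y$. The same splitting gives $\mathbb EW^4\le C(y+y^2)$. A direct calculation gives

$$\mathbb EW^2=y(1-k^{-2})-2(n-1)k^{-4}\in[y/2,\,y].$$

Hence $\mathbb E[W^2(N_{ij}+y)]=\mathbb EW^3+2y\,\mathbb EW^2\le Cy(1+y)$. By (4) and Cauchy–Schwarz,

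$$\mathbb E\,\ell(N_{ij},y)\ge\mathbb E\,\frac{W^2}{2(N_{ij}+y)}\ge\frac{(\mathbb EW^2)^2}{2\,\mathbb E[W^2(N_{ij}+y)]}\ge\frac{c\,y}{1+y}.$$

Summing over $i\ne j$ gives $\mathbb ED(N,\mu)\ge c\min\{n,k^2\}$. By Cauchy–Schwarz, the event $\mathcal E^c$ contributes at most $4k^2\sqrt{k^{-4}}=4$ to this expectation.

<u>Conclusion</u>

All terms of $\log k-h(Q)=\sum_i\pi_i(\log k-H(Q_i))$ are non-negative. On $\mathcal E$, the bound $\pi_i\ge w_i/2$ and part A show that this sum is at least $\frac12(\log k-\hat h-(\log k!)/n)$. Therefore

$$\log k-\mathbb E\,h(Q)\ge\frac{c\min\{n,k^2\}-4-k-k\log k}{2n}.$$

If the constant in the assumptions of part B is large enough, the first term dominates. ∎
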